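# A SHORT CONVERGENCE PROOF FOR THE WEIGHTED GOLUB-KAHAN-LANCZOS ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Zhong and Xu for the weighted Golub-Kahan-Lanczos algorithm, applied in exact arithmetic to two symmetric positive definite matrices. The Ritz value bounds are obtained in full, with a slightly smaller constant. The Ritz vector bounds are false as printed, and we prove them with the tangent of the initial angle in place of its sine. An example of order three shows that no smaller function of this angle is admissible. The proof uses one quadrature identity, one Chebyshev estimate, and the residual formula. It needs no min-max principle and no assumption that the preceding Ritz values have converged.

**Key words.** weighted Golub-Kahan-Lanczos algorithm, Ritz value, Ritz vector, Kaniel-Paige-Saad bounds, Gauss quadrature, linear response eigenvalue problem

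**AMS subject classifications.** 65F15, 15A18

## 1. Introduction.

The weighted Golub-Kahan-Lanczos (wGKL) algorithm of Zhong and Xu [11] reduces two symmetric positive definite matrices $K$ and $M$ to a small bidiagonal matrix. The singular triplets of this matrix yield approximate eigenvalues and left and right eigenvectors of $MK$. The main convergence result is [11, Theorem 3.2]. Its proof passes to a symmetric matrix by factoring $K$ and then quotes the convergence theory of the Lanczos method.

That theory is due to Kaniel [4], Paige [6], and Saad [8]. Textbook accounts are given in [7, 9], and a compact derivation of the Ritz value bound is given in [3, Section 5.1]. The shortest complete route known to us has four parts:

1. The min-max principle gives the sign of the eigenvalue error.
2. A Rayleigh quotient on the complement of the preceding Ritz vectors bounds its size.
3. A second polynomial estimate bounds the distance from an eigenvector to the Krylov subspace.
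4. Saad's projection theorem converts this distance into a Ritz vector bound.

In the second part, a polynomial is bounded on an interval that may contain some of its zeros. This step needs a condition on the preceding Ritz values, or a further argument. No such condition is assumed in [11, Theorem 3.2].

In this paper the first two parts are replaced by a sign count in a single identity. The identity is centered at the *Ritz value*, whereas the usual Rayleigh quotient is centered at the eigenvalue. With this choice, the terms that call for the extra condition have a favorable sign and are discarded. One polynomial estimate then serves for both values and vectors, and the fourth part reduces to a two-line computation.

Several ingredients are classical. The Chebyshev test polynomials are those of [4, 8], and the last computation is Saad's projection argument [8, 9] written for a residual of rank one. The identity expresses the exactness of the Gauss rule associated with the Lanczos process [2]. Testing such a rule on polynomials of known sign goes back to Chebyshev, Markov, and Stieltjes [10, Section 3.41], and it was used for Ritz values by Beckermann [1]. For the extreme Ritz value, our smaller constant already appears in Knyazev [5, (1.1.10) and Section 1.4]. Our contribution is the shorter argument, together with the following correction.

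The Ritz vector bounds [11, (3.6), (3.7)] contain the sine of the angle between the initial vector and the wanted eigenvector. In this form they are false. We prove them with the tangent, as in the classical theory, and leave all other constants unchanged. We also show that this is the smallest possible repair of that factor.

Section 2 derives the relations satisfied by the algorithm. Section 3 proves the theorem and its two companions, [11, Theorems 3.3 and 3.10], with the same correction. Section 4 gives the counterexample, and Section 5 concludes.

All matrices are real, arithmetic is exact, and $K,M\in\mathbb R^{n\times n}$ are symmetric positive definite. For a symmetric positive definite matrix $W$ we write
$$
(x,y)_W=x^TWy,\qquad \|x\|_W=\sqrt{(x,x)_W},\qquad \theta_W(x,y)=\arccos\frac{|(x,y)_W|}{\|x\|_W\|y\|_W}.
$$
The $i$th coordinate vector is $e_i$, and $C_d$ is the Chebyshev polynomial of the first kind of degree $d$. Beyond the spectral theorem and the singular value decomposition (SVD), we use only the facts that $|C_d|\le1$ on $[-1,1]$ and $C_d\ge1$ on $[1,\infty)$.

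## 2. The wGKL algorithm and a quadrature identity.

Starting from $x_0=0$, $\beta_0=1$, and a vector $y_1$ with $\|y_1\|_K=1$, the algorithm computes
$$
\alpha_ix_i=Ky_i-\beta_{i-1}x_{i-1},\qquad \beta_iy_{i+1}=Mx_i-\alpha_iy_i,\qquad i=1,2,\ldots, \tag{2.1}
$$
where $\alpha_i,\beta_i\ge0$ are chosen so that $\|x_i\|_M=\|y_{i+1}\|_K=1$. We assume that $k$ steps can be taken, that is, $\beta_1,\ldots,\beta_{k-1}>0$. If $\beta_k=0$, we set $y_{k+1}=x_{k+1}=0$ and $\alpha_{k+1}=0$.

Both recurrences are Gram-Schmidt steps, because $(Ky,x)_M=(y,Mx)_K$. Indeed, suppose that $y_1,\ldots,y_i$ are $K$-orthonormal and $x_1,\ldots,x_{i-1}$ are $M$-orthonormal. For $l<i$, the number
$$
(Ky_i,x_l)_M=(y_i,\alpha_ly_l+\beta_ly_{l+1})_K
$$
equals $\beta_{i-1}$ if $l=i-1$ and zero otherwise. Also $\alpha_i>0$, since the independent vectors $Ky_1,\ldots,Ky_i$ cannot all lie in the span of $x_1,\ldots,x_{i-1}$. Hence $x_1,\ldots,x_i$ are $M$-orthonormal. For $l\le i$, the number
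$$
(y_l,Mx_i)_K=(\alpha_lx_l+\beta_{l-1}x_{l-1},x_i)_M
$$
equals $\alpha_i$ if $l=i$ and zero otherwise. Hence $y_{i+1}$ is $K$-orthogonal to $y_1,\ldots,y_i$.

Let $X_k=[x_1\ \cdots\ x_k]$ and $Y_k=[y_1\ \cdots\ y_k]$. Let $B_k$ be upper bidiagonal with diagonal $\alpha_1,\ldots,\alpha_k$ and superdiagonal $\beta_1,\ldots,\beta_{k-1}$. Then (2.1) reads
$$
KY_k=X_kB_k,\qquad MX_k=Y_kB_k^T+\beta_ky_{k+1}e_k^T. \tag{2.2}
$$
With $A=MK$, $T=B_k^TB_k$, and $\tau=\alpha_k\beta_k$, it follows that
$$
AY_k=Y_kT+\tau y_{k+1}e_k^T. \tag{2.3}
$$
The matrix $T$ is symmetric tridiagonal with nonzero subdiagonal entries $\alpha_i\beta_i$.

Since $(Ax,y)_K=x^TKMKy$, the matrix $A$ is self-adjoint and positive definite in the $K$-inner product. It therefore has $K$-orthonormal eigenvectors $\xi_1,\ldots,\xi_n$ with eigenvalues $\lambda_i^2$, where $\lambda_1\ge\cdots\ge\lambda_n>0$. The vectors $\eta_i=K\xi_i/\lambda_i$ satisfy $M\eta_i=\lambda_i\xi_i$, so they are $M$-orthonormal left eigenvectors of $A$.

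Take an SVD $B_k\psi_i=\sigma_i\phi_i$ with $\sigma_1\ge\cdots\ge\sigma_k>0$ and orthonormal bases $\{\psi_i\}$ and $\{\phi_i\}$. The Ritz values are $\sigma_i^2$. The right and left Ritz vectors are
$$
u_i=Y_k\psi_i,\qquad v_i=X_k\phi_i.
$$
They are $K$-orthonormal and $M$-orthonormal, respectively, and $Ku_i=\sigma_iv_i$ by (2.2). We abbreviate
$$
\mu_i=\lambda_i^2,\qquad \nu_i=\sigma_i^2,\qquad c_i=(y_1,\xi_i)_K,\qquad \psi_{il}=e_l^T\psi_i.
$$

**LEMMA 2.1.** *Let $p\neq0$ be a real polynomial of degree less than $k$. Then $p(A)y_1$ is a nonzero vector in the range of $Y_k$, and for $1\le j\le k$,*
$$
\sum_{i=1}^n(\mu_i-\nu_j)\,p(\mu_i)^2c_i^2=\sum_{i=1}^k(\nu_i-\nu_j)\,p(\nu_i)^2\psi_{i1}^2. \tag{2.4}
$$

*Proof.* For $0\le l<k$, the last nonzero entry of $T^le_1$ is in position $l+1$. Thus these vectors are independent, and (2.3) gives $A^ly_1=Y_kT^le_1$ by induction. Hence $z:=p(A)y_1=Y_kp(T)e_1\ne0$. Since $Y_k^TKAY_k=T$, both sides of (2.4) equal $(Az-\nu_jz,z)_K$. ∎

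## 3. Convergence for eigenvalue problems.

### 3.1. The matrices $MK$ and $KM$.

Fix $j\in\{1,\ldots,k\}$ and put $m=n-k+j$. The constants of [11] are
$$
\gamma_j=\frac{\mu_j-\mu_{j+1}}{\mu_{j+1}-\mu_n},\quad
\pi_{j,k}=\prod_{i=1}^{j-1}\frac{\nu_i-\mu_n}{\nu_i-\mu_j},\quad
\pi_j=\prod_{i=1}^{j-1}\frac{\mu_i-\mu_n}{\mu_i-\mu_j},\quad
\delta_j=\min_{i\ne j}|\mu_j-\nu_i|,
$$
$$
\tilde\gamma_j=\frac{\mu_{m-1}-\mu_m}{\mu_1-\mu_{m-1}},\quad
\tilde\pi_{j,k}=\prod_{i=j+1}^{k}\frac{\nu_i-\mu_1}{\nu_i-\mu_m},\quad
\tilde\pi_j=\prod_{i=m+1}^{n}\frac{\mu_i-\mu_1}{\mu_i-\mu_m},\quad
\tilde\delta_j=\min_{i\ne j}|\mu_m-\nu_i|.
$$
An empty product is $1$, an empty minimum is $\infty$, and $C_0(\cdot)$ is always read as $1$.

**THEOREM 3.1.** *Suppose that $k$ steps of (2.1) have been taken. Each upper bound below holds whenever it is defined, that is, whenever its tangent is finite and its denominators are nonzero. The Ritz values satisfy*
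$$
0\le\lambda_j^2-\sigma_j^2\le(\sigma_j^2-\lambda_n^2)\left(\frac{\pi_{j,k}\tan\theta_K(y_1,\xi_j)}{C_{k-j}(1+2\gamma_j)}\right)^2=:E_j, \tag{3.1}
$$
$$
0\le\sigma_j^2-\lambda_m^2\le(\lambda_1^2-\sigma_j^2)\left(\frac{\tilde\pi_{j,k}\tan\theta_K(y_1,\xi_m)}{C_{j-1}(1+2\tilde\gamma_j)}\right)^2=:\tilde E_j, \tag{3.2}
$$
*and both leading factors are at most $\lambda_1^2-\lambda_n^2$. The right Ritz vectors satisfy*
$$
\sin\theta_K(u_j,\xi_j)\le\frac{\pi_j\sqrt{1+(\alpha_k\beta_k)^2/\delta_j^2}}{C_{k-j}(1+2\gamma_j)}\tan\theta_K(y_1,\xi_j)=:S_j, \tag{3.3}
$$
$$
\sin\theta_K(u_j,\xi_m)\le\frac{\tilde\pi_j\sqrt{1+(\alpha_k\beta_k)^2/\tilde\delta_j^2}}{C_{j-1}(1+2\tilde\gamma_j)}\tan\theta_K(y_1,\xi_m)=:\tilde S_j. \tag{3.4}
$$
*For $1\le i\le n$, the left Ritz vectors satisfy*
$$
\sqrt{\Big(\frac{\sigma_j}{\lambda_i}\Big)^2\sin^2\theta_M(v_j,\eta_i)+1-\Big(\frac{\sigma_j}{\lambda_i}\Big)^2}=\sin\theta_K(u_j,\xi_i). \tag{3.5}
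$$

*Proof.* Since $\nu_j=(Au_j,u_j)_K\in[\mu_n,\mu_1]$, both leading factors lie in $[0,\mu_1-\mu_n]$.

*The sign of the error.* In (2.4), take $p(t)=\prod_{i<j}(t-\mu_i)\prod_{i>j}(t-\nu_i)$, which has degree $k-1$. The right side is nonnegative, and the left side is at most $(\mu_j-\nu_j)\|p(A)y_1\|_K^2$. Hence $\nu_j\le\mu_j$.

*The Chebyshev estimate.* For real numbers $r_1,\ldots,r_{j-1}$ different from $\mu_j$, let
$$
p(t)=\frac{C_{k-j}\Big(1+2\frac{t-\mu_{j+1}}{\mu_{j+1}-\mu_n}\Big)}{c_j\,C_{k-j}(1+2\gamma_j)}\prod_{l<j}\frac{r_l-t}{r_l-\mu_j},\qquad z=p(A)y_1=\sum_{i=1}^n z_i\xi_i.
$$
Then $\deg p=k-1$, $z_i=p(\mu_i)c_i$, and $z_j=1$. Let $J$ be any set of indices $i>j$ such that $\mu_i\le r_l$ for all $l$. At $t=\mu_i$ with $i\in J$, the argument of the Chebyshev polynomial in the numerator lies in $[-1,1]$, and $0\le r_l-\mu_i\le r_l-\mu_n$. Since $\sum_{i\ne j}c_i^2/c_j^2=\tan^2\theta_K(y_1,\xi_j)$, we obtain
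$$
\sum_{i\in J}z_i^2\le\left(\frac{\tan\theta_K(y_1,\xi_j)}{C_{k-j}(1+2\gamma_j)}\prod_{l<j}\frac{r_l-\mu_n}{r_l-\mu_j}\right)^2. \tag{3.6}
$$

*Ritz values.* Choose $r_l=\nu_l$ and $J=\{i:\mu_i<\nu_j\}$. This set is admissible because $\nu_j\le\mu_j$ and $\nu_j\le r_l$. The right side of (2.4) is now nonpositive. On the left side, the $j$th term is $\mu_j-\nu_j$, and only terms with $i\in J$ can be negative. Therefore
$$
\mu_j-\nu_j\le\sum_{i\in J}(\nu_j-\mu_i)z_i^2\le(\nu_j-\mu_n)\sum_{i\in J}z_i^2,
$$
and (3.6) gives (3.1).

*Ritz vectors.* Write $\xi_j=\sum_{i=1}^ka_iu_i+w$, where $w$ is $K$-orthogonal to the range of $Y_k$. By (2.3), $Au_i-\nu_iu_i=\tau\psi_{ik}y_{k+1}$. Taking the inner product with $\xi_j$ gives
$$
(\mu_j-\nu_i)a_i=\tau\psi_{ik}(y_{k+1},w)_K.
$$
Since $\sum_i\psi_{ik}^2=1$, it follows that
$$
\sin^2\theta_K(u_j,\xi_j)=\|w\|_K^2+\sum_{i\ne j}a_i^2\le(1+\tau^2/\delta_j^2)\|w\|_K^2.
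$$
Now choose $r_l=\mu_l$ and $J=\{j+1,\ldots,n\}$. Then $z_i=0$ for $i<j$. As $z$ lies in the range of $Y_k$, we have $\|w\|_K^2\le\|\xi_j-z\|_K^2=\sum_{i\in J}z_i^2$, and (3.6) gives (3.3).

*The remaining statements.* So far we have used only (2.3), with $A$ self-adjoint, the stated orthonormality, and $T$ symmetric tridiagonal with nonzero subdiagonal. The argument therefore applies to $-A,-T,-\tau$. Both eigenvalue lists are then reversed, and the bounds for the index $k+1-j$ are (3.2) and (3.4). Finally,
$$
\sigma_j(v_j,\eta_i)_M=(Ku_j,\eta_i)_M=(u_j,M\eta_i)_K=\lambda_i(u_j,\xi_i)_K. \tag{3.7}
$$
Dividing by $\lambda_i$, squaring, and subtracting from $1$ gives (3.5). ∎

**REMARK 3.2.** The bounds (3.1) and (3.2) imply [11, (3.4), (3.5)], where the leading factor is $\lambda_1^2-\lambda_n^2$. The relations (3.3)–(3.5) are [11, (3.6), (3.7)] with the tangent of the initial angle. They also restore a square that is missing from $\sin\theta_M$ in [11, (3.7)].

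**REMARK 3.3.** The usual proof, as presented in [3, Section 5.1], bounds $\prod_{l<j}|\nu_l-t|$ on all of $[\mu_n,\mu_{j+1}]$ by its value at $\mu_n$. This is valid if $\nu_{j-1}\ge\mu_{j+1}$, but not in general. For $j=k=2$, it fails when $\nu_1<(\mu_3+\mu_n)/2$. This occurs if $\mu_n<\mu_{n-1}<(\mu_3+\mu_n)/2$ and $y_1$ is close to $(\xi_{n-1}+\xi_n)/\sqrt2$. In the proof above, the product is estimated only to the left of $\nu_j$, and hence to the left of all its zeros. Such cases therefore need no separate treatment.

The same proof covers the approximations obtained from $\hat B_k=[B_k\ \ \beta_ke_k]$. Let $\rho_1\ge\cdots\ge\rho_k>0$ be its singular values, with orthonormal left and right singular vectors $\zeta_i$ and $\omega_i$.

**COROLLARY 3.4.** *Theorem 3.1 remains true, with the same proviso on its upper bounds, after the following substitutions in its statement and its constants:*
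$$
K\leftrightarrow M,\quad \xi_i\leftrightarrow\eta_i,\quad y_1\to x_1,\quad \sigma_i\to\rho_i,\quad u_j\to X_k\zeta_j,\quad v_j\to Y_{k+1}\omega_j,\quad \alpha_k\beta_k\to\alpha_{k+1}\beta_k.
$$

*Proof.* From (2.2) and $Ky_{k+1}=\beta_kx_k+\alpha_{k+1}x_{k+1}$, we get
$$
KMX_k=X_k\hat B_k\hat B_k^T+\alpha_{k+1}\beta_kx_{k+1}e_k^T,\qquad MX_k\zeta_j=\rho_jY_{k+1}\omega_j.
$$
Here $KM$ is self-adjoint in the $M$-inner product, and $\hat B_k\hat B_k^T$ is symmetric tridiagonal with nonzero subdiagonal entries $\alpha_{i+1}\beta_i$. Moreover, $\|Y_{k+1}\omega_j\|_K=1$. This also holds when $\beta_k=0$, since the last entry of $\omega_j$ then vanishes. The two displayed relations replace (2.3) and $Ku_j=\sigma_jv_j$ in the proof. ∎

### 3.2. The linear response matrix.

Define
$$
\mathbf H=\begin{bmatrix}0&M\\K&0\end{bmatrix},\quad
\mathbf K=\begin{bmatrix}K&0\\0&M\end{bmatrix},\quad
\mathbf x_i^\pm=\frac1{\sqrt2}\begin{bmatrix}\xi_i\\ \pm\eta_i\end{bmatrix},\quad
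\mathbf v_j^\pm=\frac1{\sqrt2}\begin{bmatrix}u_j\\ \pm v_j\end{bmatrix}.
$$
Then $\mathbf H\mathbf x_i^\pm=\pm\lambda_i\mathbf x_i^\pm$, and $(\pm\sigma_j,\mathbf v_j^\pm)$ are the approximate eigenpairs.

**COROLLARY 3.5.** *In the setting of Theorem 3.1, let*
$$
\varrho_j=\arccos\frac{2\sigma_j}{\lambda_j+\sigma_j},\qquad \tilde\varrho_j=\arccos\frac{\lambda_m+\sigma_j}{2\sigma_j}.
$$
*Whenever the respective quantity $E_j$, $\tilde E_j$, $S_j$, or $\tilde S_j$ is defined,*
$$
0\le\lambda_j-\sigma_j\le\frac{E_j}{\lambda_j+\sigma_j},\qquad 0\le\sigma_j-\lambda_m\le\frac{\tilde E_j}{\lambda_m+\sigma_j},
$$
$$
\sin\theta_{\mathbf K}(\mathbf v_j^\pm,\mathbf x_j^\pm)\le\frac{\sqrt{S_j^2-\sin^2\varrho_j}}{\cos\varrho_j},\qquad
\sin\theta_{\mathbf K}(\mathbf v_j^\pm,\mathbf x_m^\pm)\le\sqrt{\sin^2\tilde\varrho_j+\tilde S_j^2\cos^2\tilde\varrho_j}.
$$

*Proof.* The first two bounds follow by factoring the differences of squares in (3.1) and (3.2). By (3.7), $(\mathbf v_j^\pm,\mathbf x_i^\pm)_{\mathbf K}=\kappa\,(u_j,\xi_i)_K$ with $\kappa=(\lambda_i+\sigma_j)/(2\sigma_j)$. Hence
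$$
\sin^2\theta_{\mathbf K}(\mathbf v_j^\pm,\mathbf x_i^\pm)=1-\kappa^2+\kappa^2\sin^2\theta_K(u_j,\xi_i).
$$
Apply (3.3) for $i=j$ and (3.4) for $i=m$. ∎

Exchanging the two blocks of each vector gives the left eigenvectors and left Ritz vectors of $\mathbf H$. They obey the same bounds in the inner product defined by $\operatorname{diag}(M,K)$.

## 4. An example.

We show that the tangent in (3.3) and (3.4) cannot be lowered at any angle. Fix $0<\vartheta<\pi/2$ and $g>1$, put $t=\tan\vartheta$, and take
$$
K=I_3,\qquad M=\operatorname{diag}(g+2,\,3,\,1),\qquad y_1=\cos\vartheta\,\big(1,\ t/\sqrt2,\ t/\sqrt2\big)^T,
$$
with $k=2$ and $j=1$. Then $\xi_1=e_1$, $\theta_K(y_1,\xi_1)=\vartheta$, $\pi_1=1$, and $C_1(1+2\gamma_1)=g$. Since $\nu_2\le\mu_2=3$, we also have $\delta_1\ge g-1$.

The vectors $y_1,My_1,M^2y_1$ are independent, so $\beta_1,\beta_2>0$. Let $N=M-2I_3=\operatorname{diag}(g,1,-1)$. The vector
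$$
h=\big(t,\ -(g+1)/\sqrt2,\ (g-1)/\sqrt2\big)^T
$$
is orthogonal to $y_1$ and $Ny_1$, so $y_3=\pm h/\|h\|_2$. Because $u_1$ is orthogonal to $y_3$,
$$
\sin^2\theta_K(u_1,\xi_1)\ge(e_1^Ty_3)^2=\frac{t^2}{t^2+g^2+1}.
$$
By (2.3), $\alpha_2\beta_2=y_3^TMy_2=y_3^TNy_2$, and hence
$$
(\alpha_2\beta_2)^2\le\|Ny_3\|_2^2=\frac{g^2t^2+g^2+1}{t^2+g^2+1}\le1+t^2.
$$

Suppose that (3.3) always held with a function $f(\vartheta)\ge0$ in place of $\tan\vartheta$. These estimates would give
$$
\frac{t^2}{t^2+g^2+1}\le\frac{f(\vartheta)^2}{g^2}\left(1+\frac{1+t^2}{(g-1)^2}\right). \tag{4.1}
$$
For $f=\sin$, $\vartheta=\pi/4$, and $g=3$, this reads $1/11\le1/12$. Thus [11, (3.6)] fails for
$$
K=I_3,\qquad M=\operatorname{diag}(5,3,1),\qquad y_1=(1/\sqrt2,\ 1/2,\ 1/2)^T.
$$
Moreover, letting $g\to\infty$ in (4.1) gives $f(\vartheta)\ge\tan\vartheta$ for every $\vartheta\in(0,\pi/2)$.

Replacing $M$ by $(g+3)I_3-M$ reverses the order of the eigenvalues and of the Ritz values. It preserves the Krylov subspaces, the right Ritz vectors, the gaps, and $\alpha_2\beta_2$. With $j=k=2$, the same conclusions follow for (3.4) and [11, (3.7)].

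## 5. Conclusions.

The convergence theorem for wGKL follows directly from the recurrence (2.1). Centering the quadrature identity at a Ritz value gives both sides of the eigenvalue bound, without a variational principle or a case distinction. The same Chebyshev estimate gives the Ritz vector bounds. These require the tangent of the initial angle, and with the other constants fixed, no smaller function of that angle suffices. Rounding errors and restarts are not covered by this analysis.
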